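# Minimum Spanning Tree Interdiction with Uniform Random Weights: An Asymptotically Exact Formulation for Every Graph with Bounded Cost Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

In minimum spanning tree interdiction, an attacker removes edges of least total cost so that the weight of a minimum spanning tree reaches a target $r$. With arbitrary weights, an approximation ratio below 2 is NP-hard under the Small Set Expansion Hypothesis. We prove that this barrier disappears for large attacks when the weights are independent and uniform, even if an adversary first chooses the graph and costs of bounded ratio. Let the graph have $m$ edges with costs in $[1,C]$. With probability at least $1-\varepsilon$, for all targets at once, a polynomial-time algorithm finds an attack of cost at most $(1+\varepsilon)\mathrm{LB}+(C\varepsilon^{-1}\ln m)^{O(1)}$. The lower bound LB is the smaller of the minimum cut cost and the value of a compact linear program. The result extends to the budgeted problem and to all matroids. On the complete graph $K_n$ with unit costs, we deduce an interdiction version of Frieze's $\zeta(3)$ theorem and a sharp threshold above which disconnecting the graph is optimal. On these instances the known covering formulations have an integrality gap of order $n$.

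**Keywords:** Network Interdiction, Minimum Spanning Tree, Integrality Gap, Probabilistic Analysis, Matroids.

## 1 Introduction and Motivation

Minimum spanning tree interdiction is a game between two players. The attacker pays to remove edges of a graph, and the defender connects the vertices as cheaply as possible with what remains. We focus on the version in which the attacker must raise the defender's optimum to a level $r$ at minimum cost.

Wei et al. (2021) developed integer programs for this version and tested them on graphs of several topologies, with weights and costs drawn uniformly from $[20,80]$. Their formulations ended with large gaps on the denser instances. They also observed that a minimum edge cut tends to be optimal once the target is high. Their study suggests two questions. Does any tractable relaxation remain accurate on such instances as the attack grows? At which target does the minimum cut take over?

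Worst-case theory gives little hope for the first question, because the problem contains minimum $k$-cut. The difficulty is that deletions reinforce each other: a large attack can be efficient although none of its small parts is. A relaxation can buy a fraction of the large attack, and the attacker cannot. Random weights do not by themselves remove this effect (see Remark 1).

We show that *uniform* weights do remove it, on every graph with costs of bounded ratio, up to a polylogarithmic additive term. We then answer the second question for the complete graph with unit costs.

### 1.1 Previous Work

Frederickson and Solis-Oba (1999) proved that the problem is NP-hard with unit costs. For maximizing the tree weight under a budget, Zenklusen (2015) and Linhares and Swamy (2017) obtained ratios 14 and 4 by rounding a Lagrangian relaxation. Luo et al. (2026) reached $2+\varepsilon$ and showed that this is optimal under the Small Set Expansion Hypothesis. For the minimum-cost version, and for maximizing the *increase* in tree weight, Ostrovsky et al. (2025) gave $O(\log n)$-approximations. The minimum-cost version inherits the conditional $(2-\varepsilon)$-hardness of $k$-cut (Manurangsi 2018). For matroids, the special case of rank reduction is already connected to densest $k$-subgraph (Joret and Vetta 2015). Exact methods appear in Bazgan et al. (2012), Wei et al. (2021), and Weninger and Fukasawa (2024).

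Without an attacker, the minimum spanning tree weight of $K_n$ under uniform weights tends to $\zeta(3)$ (Frieze 1985). Small integrality gaps are known for integer programs with a few random constraints (Dyer and Frieze 1989, Borst et al. 2023). In our setting the combinatorial structure is adversarial. We know of no earlier limit theorem or vanishing-gap theorem for spanning tree interdiction.

We borrow the supermodular Lagrangian relaxation from Zenklusen (2015). The sampling argument of Section 4.2 follows Karger (1998); see also Quanrud (2024). Our use of translation invariance is related in spirit to the statistical tilt symmetry of disordered interfaces (Schulz et al. 1988) and to the analysis of random matching by Wästlund (2012). The idea that disorder can smooth a discontinuous transition was made rigorous for low-dimensional lattice models by Aizenman and Wehr (1990).

### 1.2 Our Contributions

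All results assume independent uniform weights.

1. For every graph with costs in $[1,C]$, we round a compact relaxation in polynomial time. With probability at least $1-\varepsilon$, the loss is a factor $1+\varepsilon$ plus $(C\varepsilon^{-1}\ln m)^{O(1)}$ (Theorem 1). Thus both the integrality gap and the approximation ratio approach 1 once the optimum exceeds a fixed power of $C\ln m$.

2. We prove the corresponding guarantee for the increase achievable under a budget. Both guarantees hold for arbitrary matroids.

3. On $K_n$ with unit costs, the optimal cost divided by $n$ converges for every fixed target $r>\zeta(3)$. There is a constant $r^*\in[\zeta(3)+2,\,6.2]$ such that, with high probability, optimal attacks leave the graph connected if $r<r^*$ and are minimum cuts if $r>r^*$ (Theorem 2).

4. On the same instances, the relaxations of the covering formulations of Wei et al. (2021) have bounded value, although the optimum has order $n$ (Proposition 2).

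Section 2 defines the model. Section 3 presents the formulation and the main theorem, and Section 4 develops the algorithm. Section 5 treats the complete graph, and Section 6 concludes. Proofs are collected in Appendix A and notation in Appendix B.

## 2 Problem Definition

Let $G=(V,E)$ be a connected loopless graph with $n$ vertices and $m\ge2$ edges. Parallel edges are allowed. Edge $e$ has a cost $c_e\in[1,C]$ and a weight $w_e\in(0,1)$. Write $c(S)=\sum_{e\in S}c_e$ and $E_t=\{e:w_e\le t\}$. The minimum cost of an edge cut is $\lambda_{\mathbf c}(G)$.

The *rank* $\rho(X)$ of an edge set is the size of a largest forest in it. A *flat* is an edge set whose rank increases when any further edge is added. The *closure* of $X$ is the smallest flat containing $X$.

The graph and costs are fixed first. The weights are then drawn independently and uniformly from $[0,1]$. An affine change of weights covers any other interval, and conditioning covers random costs that are independent of the weights. Running times count arithmetic operations, comparisons, and logarithms of real numbers at unit cost.

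### 2.1 Attacking Spanning Trees

For an attack $S\subseteq E$, define

$$z(S)=\int_0^1\big[\rho(E)-\rho(E_t\setminus S)\big]\,dt. \tag{1}$$

If $G-S$ is connected, the integrand counts the edges heavier than $t$ in its minimum spanning tree, so $z(S)$ is the weight of that tree. Otherwise, (1) charges 1 for each missing tree edge. Following Wei et al. (2021), we regard an edge cut as meeting every target. The optimal cost is therefore

$$\mathrm{OPT}(r)=\min\Big\{\lambda_{\mathbf c}(G),\ \min\{c(S):z(S)\ge r\}\Big\}.$$

We assume $z(\emptyset)<r\le n-1$, since other targets are trivial. The function $z$ is nondecreasing, and it is supermodular because rank is submodular.

### 2.2 Multipliers and Dense Attacks

Let $h$ be a supermodular set function and let $\mu>0$. A *$\mu$-maximizer* of $h$ is a set maximizing $h(S)-\mu c(S)$.

**Definition 1 (Dense Set)** *A set $Y$ is $\mu$-dense for $h$ if $h(Y)-h(Y')\ge\mu c(Y\setminus Y')$ for all $Y'\subseteq Y$.*

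The following facts are standard.

**Lemma 1**

1. *Every $\mu$-maximizer is $\mu$-dense.*
2. *If $Y$ is $\mu$-dense, then $h(S\cup Y)-h(S)\ge\mu c(Y\setminus S)$ for every $S$.*
3. *There are a smallest $\mu$-maximizer $S_\mu^-$ and a largest one $S_\mu^+$. The latter contains every $\mu$-dense set, and $S_{\mu'}^+\subseteq S_\mu^-$ whenever $\mu'>\mu$.*

The distinct sets $S_\mu^+$ form the *principal chain* of $h$. Its consecutive members are the pairs $S_\mu^-\subsetneq S_\mu^+$, and the corresponding values $\mu$ are its *breakpoints*. The chain can be computed in strongly polynomial time by submodular minimization (Fujishige 2005).

## 3 Mathematical Formulation

### 3.1 The Layered Formulation

Let $t_1<\dots<t_m$ be the weights, and set $t_0=0$ and $t_{m+1}=1$. Let $\Omega_G$ be the family of edge sets of spanning trees. We use one spanning tree subproblem per weight level:

$$
\begin{aligned}
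\text{(LAY):}\quad\min\ &\sum_{e\in E}c_ex_e\\
\text{s.t. }\ &\sum_{i=0}^m(t_{i+1}-t_i)\,y_i\ge r,\\
&y_i\le\sum_{e\in T\cap E_{t_i}}x_e+|T\setminus E_{t_i}| &&\forall\,T\in\Omega_G,\ i=0,\dots,m,\\
&x_e\in\{0,1\}&&\forall e\in E.
\end{aligned}
$$

A minimum spanning tree computation separates the constraints of each level, also at fractional points. Dualizing a compact spanning tree program (Magnanti and Wolsey 1995) at each level gives an equivalent formulation of polynomial size.

**Proposition 1** *For $\mathbf x\in[0,1]^E$, the largest value of $\sum_i(t_{i+1}-t_i)y_i$ allowed by the tree constraints is*

$$\hat z(\mathbf x)=\int_0^1z(\{e:x_e>\theta\})\,d\theta.$$

*Every $\mu$-maximizer $S$ of $z$ satisfies $\hat z(\mathbf x)-\mu\,\mathbf c\cdot\mathbf x\le z(S)-\mu c(S)$.*

The binary solutions of LAY are thus the attacks with $z(S)\ge r$, and its relaxation gives the Lagrangian bound. Over $\mathbf x\in[0,1]^E$, define

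$$\mathrm{LP}(r)=\min\{\mathbf c\cdot\mathbf x:\hat z(\mathbf x)\ge r\},\qquad U(b)=\max\{\hat z(\mathbf x):\mathbf c\cdot\mathbf x\le b\}.$$

### 3.2 Strength of the Linear Relaxation

**Theorem 1** *There are an absolute constant $a$ and a deterministic algorithm, with running time polynomial in $m$, $C$, and $1/\varepsilon$, such that the following holds. Fix any graph $G$, costs in $[1,C]$, and $\varepsilon\in(0,1/2]$. Put $K=(C\varepsilon^{-1}\ln m)^a$. With probability at least $1-\varepsilon$ over independent uniform weights, both statements below are true.*

1. *For every target $r$, the algorithm returns $S$ with $z(S)\ge r$ and*
$$c(S)\le(1+\varepsilon)\,\mathrm{LP}(r)+K.$$
2. *For every budget $b>0$, it returns $S$ with $c(S)\le b$ and*
$$z(S)-z(\emptyset)\ge\Big(1-\varepsilon-\frac Kb\Big)\big(U(b)-z(\emptyset)\big).$$

*The same holds for every loopless matroid given by a rank oracle, with $z$ defined by (1).*

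Taking the cheaper of the returned attack and a minimum cut gives the following.

**Corollary 1** *On the event of Theorem 1, for every $r$ we obtain in polynomial time a feasible attack of cost at most*

$$(1+\varepsilon)\min\{\mathrm{LP}(r),\lambda_{\mathbf c}(G)\}+K\ \le\ (1+\varepsilon)\,\mathrm{OPT}(r)+K.$$

The ratio is at most $1+2\varepsilon$ when $\mathrm{OPT}(r)\ge K/\varepsilon$. Smaller optima can be found by enumeration, in quasi-polynomial time for fixed $C$ and $\varepsilon$.

**Remark 1** *The theorem fails for some other weight distributions. Take $K_n$ with unit costs, independent weights equal to 0 or 1 with equal probability, and $r=1$. An optimal attack disconnects the subgraph of zero-weight edges, at cost $(1/2+o(1))n$ with high probability. Setting $x_e=1/(n-1)$ on that subgraph gives a fractional solution of cost $(1/4+o(1))n$.*

## 4 Rounding the Relaxation

An optimal fractional solution interpolates between consecutive members $S^-\subset S^+$ of the principal chain of $z$. Their difference may be very large. We pass from $S^-$ to a superset of $S^+$ in small steps, at almost the same damage per unit cost.

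Throughout this section, $\varepsilon\le1/100$ and

$$L=3\ln\frac{mC}\varepsilon,\quad D=\frac{40CL}{\varepsilon^2},\quad J=\Big\lceil\frac L\varepsilon\Big\rceil,\quad i_0=\Big\lceil\frac{10J}\varepsilon\Big\rceil,\quad M=4Di_0.$$

We take $K$ to be a sufficiently large absolute power of $CL/\varepsilon$. Let $\mathcal E$ be the event that all weights lie in $[e^{-L},1-e^{-L}]$. It fails with probability at most $2me^{-L}\le\min\{\varepsilon/4,\,1/(mC)\}$.

**Definition 2 (Fine Chain)** *A chain $Y_0\subseteq Y_1\subseteq\cdots$ is fine if $c(Y_{i+1}\setminus Y_i)\le\varepsilon c(Y_i)+K$ for every $i$.*

### 4.1 A Logarithmic Barrier on the Weights

Let $H$ be a minor of $G$, chosen independently of the weights, with rank function $\rho_H$. Write $H_t=E(H)\cap E_t$. Given a *ceiling* $\tau\in(0,1]$ and $\delta>0$, define for $S\subseteq E(H)$

$$f_{H,\tau}(S)=\int_0^\tau\big[\rho_H(H_t)-\rho_H(H_t\setminus S)\big]dt,$$

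$$g(S)=\int_0^\tau\Big(1+\frac\delta t\Big)\big[\rho_H(H_t)-\rho_H(H_t\setminus S)\big]dt.$$

The first function measures damage below the ceiling. The second measures it after each weight $w$ is replaced by $w+\delta\ln w$. Both are supermodular. Let $S_\nu$ be the largest $\nu$-maximizer of $g$, and let $s(\nu)=\mathbb E\,c(S_\nu)$.

The next lemma is the central estimate of the paper. Its bounds do not involve the size or structure of $H$.

**Lemma 2** *Let $\Gamma=(1+\tau/\delta)^2$. For $0<\nu<\nu'$,*

$$\mathbb E\big[f_{H,\tau}(S_\nu)-f_{H,\tau}(S_{\nu'})\big]\le2\Gamma^2(\nu'-\nu)\,s(\nu), \tag{2}$$

$$\operatorname{Var}\Big(\int_\nu^{\nu'}c(S_u)\,du\Big)\le2\Gamma C\nu'(\nu'-\nu)\,s(\nu). \tag{3}$$

For intuition, let all weights increase at the same speed, and return each edge to weight 0 when it reaches 1. This motion preserves the uniform law. A returning edge can add only itself to the optimal attack, although it may expel many other edges. Since entries and exits balance, expulsions must be small on average. The barrier extends this control from edges of weight 0 to edges of every weight.

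Now fix a reference multiplier $\mu$, and set $\delta=\varepsilon\mu/L$ and $\mu_0=(1-2\varepsilon)\mu$. Let $\mathcal C(H,\tau)$ be the chain of sets $S_\nu$ with $\nu\ge\mu_0$. It starts with $\emptyset$.

**Lemma 3** *Suppose $\mu\le\tau\le\min\{1,M\mu\}$. On $\mathcal E$, outside an event of probability at most $\varepsilon^2/(16L)$:*

1. *$\mathcal C(H,\tau)$ is fine;*
2. *its members are $(1-3\varepsilon)\mu$-dense for $f_{H,\tau}$;*
3. *its last member contains every set that is $\mu_0$-dense for $f_{H,\tau}$.*

### 4.2 Removing the Ceiling

If $M\mu\ge1$, Lemma 3 applies with $\tau=1$. Otherwise we split the graph into a weak part and a strong part. Let $Q$ be the largest $\mu$-maximizer of $X\mapsto\rho(E)-\rho(E\setminus X)$. This set does not depend on the weights. Define

$$G'=G/(E\setminus Q),\qquad G''=G-Q,\qquad N=\lfloor1/(D\mu)\rfloor,\qquad\tau=i_0/N.$$

Then $N\ge4i_0$ and $\mu\le\tau\le M\mu$. For $i_0\le i\le N$, let $P_i$ be the largest $\mu_0$-maximizer of $f_{G',i/N}$.

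In the weak part $G'$, the attack removes nearly everything below the ceiling, so it grows gradually as the ceiling rises. In the strong part $G''$, all profitable damage occurs below $\tau$.

**Lemma 4** *Suppose $e^{-3L}\le\mu<1/M$. With probability at least $1-e^{-5L}$:*

1. *$P_{i_0}\subseteq\dots\subseteq P_N\subseteq Q$ is a fine chain, and $Q\cap E_\tau\subseteq P_N$;*
2. *every set that is $(1+3\varepsilon)\mu$-dense for $f_{G'',1}$ is also $(1+3\varepsilon)\mu$-dense for $f_{G'',\tau}$.*

### 4.3 The Algorithm

To *append* a sequence of sets to a chain ending in $A$, add $A\cup Y$ for each set $Y$ of the sequence, in order.

1. Compute the principal chain of $z$. Choose consecutive members $S^-\subset S^+$, with breakpoint $\mu^*$, such that $z(S^-)<r\le z(S^+)$. For a budget $b<c(E)$, require $c(S^-)\le b<c(S^+)$ instead. For a larger budget, return $E$.
2. Choose an integer power $\mu$ of $1+\varepsilon$ with $(1+3\varepsilon)\mu\le\mu^*\le(1+5\varepsilon)\mu$. Start a chain at $S^-$.
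3. If $\mathcal E$ fails, skip this step. If $M\mu\ge1$, append $\mathcal C(G,1)$. Otherwise append $\mathcal C(G',\tau)$, then $P_{i_0},\dots,P_N$, and then $\mathcal C(G'',\tau)$.
4. Append $S^+$. Return the first member that meets the target, or the last member that fits the budget.

## 5 The Complete Graph

We now take $G=K_n$ with unit costs, so that $\lambda_{\mathbf c}(G)=n-1$. Theorem 1 reduces the asymptotics of the interdiction problem to those of a linear program, which we analyze by local convergence.

### 5.1 A Limit Law and the Cut Threshold

**Theorem 2** *There is a continuous concave function $R$ on $[0,\infty)$, with $R(0)=\zeta(3)$ and $R(\alpha)-2\alpha$ nondecreasing, such that the following hold on $K_n$ with unit costs and independent uniform weights.*

1. *For fixed $\alpha\in(0,1)$, the largest minimum spanning tree weight obtainable by deleting at most $\alpha n$ edges tends to $R(\alpha)$ in probability.*
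2. *For fixed $r>\zeta(3)$, we have $\mathrm{LP}(r)/n\to R^{-1}(r)$ and $\mathrm{OPT}(r)/n\to\min\{R^{-1}(r),1\}$ in probability.*
3. *The constant $r^*=R(1)$ lies in $[\zeta(3)+2,\,6.2]$. With probability tending to 1, no optimal attack is an edge cut if $\zeta(3)<r<r^*$, and every optimal attack is a minimum edge cut if $r>r^*$.*

### 5.2 Comparison with the Covering Formulations

Wei et al. (2021) call a spanning tree *critical* if its weight is below $r$. They call a forest a *critical edge set* if all spanning trees containing it are critical. Their formulations CST and CES require $\sum_{e\in X}x_e\ge1$ for the critical trees and the minimal critical edge sets $X$, respectively. Each of their facet-defining cactus inequalities has right-hand side 2, nonnegative coefficients, and coefficients at least 1 on some critical tree.

**Proposition 2** *In the setting of Theorem 2, fix $r>\zeta(3)$. With probability tending to 1, the linear relaxation containing all of these inequalities has value at most $7r$. This remains true if edges belonging to no critical tree are removed first.*

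For $\zeta(3)<r<r^*$, these formulations therefore have an integrality gap of order $n$, while the gap of LAY tends to 1.

## 6 Concluding Remarks

With uniform weights and costs of bounded ratio, large spanning tree attacks can be optimized almost exactly on every graph. The relaxation of LAY, together with a minimum cut, certifies their quality on each instance.

The result is asymptotic. The exponent $a$ is large, and the additive term gives no useful information when the optimum has only a few edges, as in the sparse instances of Wei et al. (2021). We have not tested LAY computationally.

We leave open whether the additive term can be made independent of $m$. That would give a polynomial-time approximation scheme for all targets in this model. We also do not know a closed form for $R$ or $r^*$.

## A Mathematical Proofs

### Proof of Lemma 1

Part 1 follows by comparing a maximizer with its subsets. For part 2, supermodularity gives $h(S\cup Y)-h(S)\ge h(Y)-h(Y\cap S)$.

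Supermodularity also shows that maximizers are closed under union and intersection. By part 2, adding a $\mu$-dense set to a $\mu$-maximizer gives another maximizer. Adding a $\mu'$-dense set with $\mu'>\mu$ gives a strictly better value unless the set is already included. This proves part 3. ∎

### Proof of Proposition 1

The largest allowed $y_i$ is the minimum spanning tree length when edges of $E_{t_i}$ have length $x_e$ and all others have length 1. By the counting argument behind (1), this length is

$$\int_0^1\big[\rho(E)-\rho(\{e\in E_{t_i}:x_e\le\theta\})\big]d\theta.$$

Multiplying by $t_{i+1}-t_i$ and summing gives $\hat z(\mathbf x)$. Finally, $\hat z(\mathbf x)-\mu\,\mathbf c\cdot\mathbf x$ is the average of $z(X)-\mu c(X)$ over the level sets $X=\{e:x_e>\theta\}$. ∎

### Proof of Lemma 2

Write $f=f_{H,\tau}$ and $v(x)=\int_{\min\{x,\tau\}}^\tau(1+\delta/t)\,dt$. Let $T(S)$ be the forest of $H$ that the greedy algorithm builds from $H_\tau\setminus S$ in order of increasing weight. For $t\le\tau$, it has exactly $\rho_H(H_t\setminus S)$ edges of weight at most $t$. Hence

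$$Z(S):=\int_0^\tau\Big(1+\frac\delta t\Big)\rho_H(H_t\setminus S)\,dt=\sum_{e\in T(S)}v(w_e),$$

$$f(S)=\sum_{e\in T(\emptyset)}(\tau-w_e)-\sum_{e\in T(S)}(\tau-w_e). \tag{4}$$

The function $Z$ is submodular and equals the largest $v$-value of a forest avoiding $S$. Since $g=Z(\emptyset)-Z$, the set $S_\nu$ attains

$$\Psi_\nu=\min_S\{Z(S)+\nu c(S)\}.$$

*Step 1: the effect of one edge.* Fix $e$. With minima over sets not containing $e$, define

$$\Psi_\nu^{-e}=\min_S\{Z(S\cup\{e\})+\nu c(S)\},\qquad\Psi_\nu^{+e}=\min_S\{Z(S)+\nu c(S)\}.$$

These are the optimal values when $e$ is absent and when it cannot be deleted. The first does not depend on $w_e$. Put $\Phi_{e,\nu}=\Psi_\nu^{+e}-\Psi_\nu^{-e}\ge0$. Then

$$\Delta_{e,\nu}:=\Psi_\nu-\Psi_\nu^{-e}=\min\{\nu c_e,\Phi_{e,\nu}\},$$

and $e\in S_\nu$ whenever $\Phi_{e,\nu}>\nu c_e$.

We claim that $\Phi_{e,\nu'}\le\Phi_{e,\nu}$. Let $S$ attain $\Psi_\nu^{+e}$ and let $S'$ attain $\Psi_{\nu'}^{-e}$. By submodularity and $\nu<\nu'$,

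$$
\begin{aligned}
\Psi_{\nu'}^{+e}+\Psi_\nu^{-e}&\le Z(S\cap S')+\nu'c(S\cap S')+Z(S\cup S'\cup\{e\})+\nu c(S\cup S')\\
&\le Z(S)+\nu c(S)+Z(S'\cup\{e\})+\nu'c(S')=\Psi_\nu^{+e}+\Psi_{\nu'}^{-e}.
\end{aligned}
$$

This proves the claim. We can therefore write $\Delta_{e,\nu}-\Delta_{e,\nu'}=\alpha_e-\beta_e$, where

$$\alpha_e=\min\{\nu c_e,\Phi_{e,\nu}\}-\min\{\nu c_e,\Phi_{e,\nu'}\},$$

$$\beta_e=\min\{\nu'c_e,\Phi_{e,\nu'}\}-\min\{\nu c_e,\Phi_{e,\nu'}\}.$$

Both quantities lie in $[0,\nu'C]$ and vanish if $w_e\ge\tau$. If $\beta_e>0$, then $\Phi_{e,\nu}\ge\Phi_{e,\nu'}>\nu c_e$, so $e\in S_\nu$. Since $\beta_e\le(\nu'-\nu)c_e$,

$$\sum_e\mathbb E\beta_e\le(\nu'-\nu)s(\nu). \tag{5}$$

*Step 2: integration by parts.* Fix the other weights and vary $x=w_e$ in $(0,\tau)$. Each $Z(S)$ is either constant or the maximum of a constant and $v(x)$ plus a constant. Thus $\Psi_\nu$ is continuous, and on each of finitely many intervals it is constant or differs from $v$ by a constant. Outside finitely many points, all these functions are differentiable, and their minimum has the same derivative as any function attaining it. Consequently,

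$$\frac{d}{dx}\Delta_{e,\nu}=-\frac{\mathbf 1\{e\in T(S_\nu)\}}{\psi(x)},\qquad\text{where }\psi(x)=\frac x{x+\delta}.$$

Let $h$ be continuously differentiable on $[0,\tau]$. Multiply by $h\psi$ and integrate by parts. The boundary terms vanish because $\psi(0)=0$, while $\Delta_{e,\nu}$ is bounded and vanishes at $\tau$. As $w_e$ has density 1 independently of the other weights, we obtain

$$\mathbb E\sum_{e\in T(S_\nu)}h(w_e)=\sum_e\mathbb E\big[(h\psi)'(w_e)\,\Delta_{e,\nu}\big], \tag{6}$$

where terms with $w_e\ge\tau$ are zero.

*Step 3: the choice $h=1$.* Since $S_{\nu'}\subseteq S_\nu$, we have $|T(S_\nu)|\le|T(S_{\nu'})|$. Subtracting the two instances of (6) gives

$$\sum_e\mathbb E[\psi'(w_e)\alpha_e]\le\sum_e\mathbb E[\psi'(w_e)\beta_e].$$

On $[0,\tau]$, the derivative $\psi'$ lies between $1/(\Gamma\delta)$ and $1/\delta$. Hence $\sum_e\mathbb E\alpha_e\le\Gamma\sum_e\mathbb E\beta_e$, and (5) yields

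$$\sum_e\mathbb E(\alpha_e+\beta_e)\le2\Gamma(\nu'-\nu)s(\nu). \tag{7}$$

*Step 4: the choice $h(x)=\tau-x$.* Here $|(h\psi)'|\le1+\tau/\delta\le\Gamma$. By (4) and (6), the left side of (2) is at most $\Gamma\sum_e\mathbb E(\alpha_e+\beta_e)$. Now (7) proves (2).

*Step 5: the variance.* Let $X=\int_\nu^{\nu'}c(S_u)\,du=\Psi_{\nu'}-\Psi_\nu$. The variable $X^{(e)}=\Psi_{\nu'}^{-e}-\Psi_\nu^{-e}$ depends only on the weights other than $w_e$. For any such variables, the Efron–Stein inequality states that $\operatorname{Var}X\le\sum_e\mathbb E(X-X^{(e)})^2$ (Boucheron et al. 2013, Theorem 3.1). Here

$$(X-X^{(e)})^2=(\beta_e-\alpha_e)^2\le\nu'C(\alpha_e+\beta_e),$$

so (7) proves (3). ∎

### Proof of Lemma 3

Write $f=f_{H,\tau}$. For $Y'\subseteq Y$, the difference $\rho_H(H_t\setminus Y')-\rho_H(H_t\setminus Y)$ lies in $[0,|Y\setminus Y'|]$. On $\mathcal E$ it vanishes for $t<e^{-L}$. Therefore, on $\mathcal E$,

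$$0\le[g(Y)-g(Y')]-[f(Y)-f(Y')]\le\delta L|Y\setminus Y'|\le\varepsilon\mu\,c(Y\setminus Y'). \tag{8}$$

Parts 2 and 3 follow from (8) and Lemma 1. Also, on $\mathcal E$, one deletion raises $g$ by at most $\tau+\varepsilon\mu\le2\tau$, so all breakpoints are at most $2\tau$.

Let $0.9\mu\le\nu<\nu'$. Density and (8) give $f(S_\nu)-f(S_{\nu'})\ge(\mu/2)\,c(S_\nu\setminus S_{\nu'})$ on $\mathcal E$. The left side is always nonnegative, and the complement of $\mathcal E$ contributes at most 1 to an expected cost. Thus (2) implies

$$s(\nu)-s(\nu')\le\frac{4\Gamma^2(\nu'-\nu)}\mu\,s(\nu)+1. \tag{9}$$

Set $\eta=\varepsilon\mu/(120\Gamma^2)$ and $\nu_j=\mu_0+j\eta$. For $j\ge-1$ with $\nu_{j+1}\le3\tau$, let $X_j$ be the average of $c(S_u)$ over $[\nu_j,\nu_{j+1}]$. Then $s(\nu_{j+1})\le\mathbb EX_j\le s(\nu_j)$, and (3) gives $\operatorname{Var}X_j\le6\Gamma C\tau s(\nu_j)/\eta$. By Chebyshev's inequality and $(x+y)^2\ge4xy$,

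$$\Pr\Big(|X_j-\mathbb EX_j|>\frac\varepsilon{10}s(\nu_j)+K_0\Big)\le\frac{15\Gamma C\tau}{\eta\varepsilon K_0}.$$

There are at most $3\tau/\eta$ indices. Since $\tau\le M\mu$, both $\Gamma$ and $\tau/\eta$ are bounded by absolute powers of $CL/\varepsilon$. We may therefore choose $K_0$ to be such a power so that, with probability at least $1-\varepsilon^2/(16L)$, none of these deviations occurs.

Assume this, and consider a breakpoint $\nu\in[\nu_j,\nu_{j+1}]$ with $j\ge0$. Put $s=s(\nu_{j-1})$. Inequality (9) gives $s(\nu_{j+2})\ge(1-\varepsilon/10)s-1$. By the nesting of maximizers,

$$c(S_\nu^+)\le X_{j-1}\le(1+\varepsilon/10)s+K_0,$$

$$c(S_\nu^-)\ge X_{j+1}\ge(1-\varepsilon/5)s-K_0-1.$$

Hence $c(S_\nu^+)\le(1+\varepsilon)c(S_\nu^-)+3K_0+2$, which proves part 1. ∎

### Proof of Lemma 4

Let $E''=E\setminus Q$, and let $\rho'$ be the rank function of $G'$. Comparing $Q$ with its subsets and supersets gives

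$$\mu c(X)\le\rho'(X)\quad(X\subseteq Q),\qquad\rho(E'')-\rho(F)\le\mu c(E''\setminus F)\quad(F\subseteq E''). \tag{10}$$

Let $\Pi_j$ be the set of edges with weight in $((j-1)/N,\,j/N]$. It contains each edge independently with probability $1/N\ge D\mu$. Put $q_j=c(Q\cap\Pi_j)$.

**Claim 1** *With probability at least $1-e^{-5L}$, the following hold for all $i,j\in\{1,\dots,N\}$:*

*(i) $\mu c(X)\le(1+\varepsilon)\rho'(X)/N$ for every $X\subseteq Q\cap\Pi_j$;*

*(ii) $\mu c\big((E''\setminus F)\cap\Pi_j\big)\ge(1-\varepsilon)\big(\rho(E'')-\rho(F)\big)/N$ for every flat $F$ of $G''$;*

*(iii) $q_i\le4q_j+50CL$.*

*Proof.* For (i), $G'$ has no loops by (10), and it has at most $m^k$ flats of rank $k\ge1$. Such a flat $F$ satisfies $\mathbb E\,c(F\cap\Pi_j)\le k/(\mu N)$. By Chernoff's bound, $c(F\cap\Pi_j)$ exceeds $(1+\varepsilon)k/(\mu N)$ with probability at most $\exp(-\varepsilon^2Dk/(3C))\le e^{-10Lk}$. Apply this to the closure of $X$.

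For (ii), we first show that at most $(m+1)^{2k}$ flats satisfy $\mu c(E''\setminus F)\le k$, where $k\ge1$ is an integer. Call $\rho(E'')-\rho(X)$ the corank of $X$. Pick edges one at a time from outside the closure of the previous picks, with probabilities proportional to cost. Stop when the corank is at most $k$.

At corank $d>k$, (10) shows that the next edge lies outside a given such $F$ with probability at most $k/d$. Thus all picks lie in $F$ with probability at least $\prod_{d=k+1}^{\rho(E'')}(1-k/d)\ge m^{-k}$. Each outcome is contained in at most $(m+1)^k$ flats. This proves the count.

For a proper flat, let $k=\lceil\mu c(E''\setminus F)\rceil$. By (10), $\mu c(E''\setminus F)$ is at least 1, and hence at least $k/2$. Chernoff's bound and (10) show that (ii) fails for $F$ and $j$ with probability at most $\exp(-\varepsilon^2Dk/(4C))=e^{-10Lk}$.

For (iii), let $\bar q=c(Q)/N$. Apply Markov's inequality to $e^{q_j/C}$ and $e^{-q_j/C}$. It gives $\bar q/2-10CL\le q_j\le2\bar q+10CL$, except with probability at most $2e^{-10L}$.

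Since $(m+1)^2\le e^L$ and $N\le e^{3L}$, the total failure probability is at most $6e^{-6L}\le e^{-5L}$. This proves the claim.

Assume (i)–(iii) from now on.

*Part 1.* Raising the ceiling preserves density, so $P_i\subseteq P_{i+1}$ by Lemma 1. Fix $i$, and put $X_j=(Q\setminus P_i)\cap\Pi_j$ and $\sigma_j=c(X_1\cup\dots\cup X_j)$.

For $j\le i$, add $X_1,\dots,X_j$ to $P_i$. If $1\le l<j$ and $t\in(l/N,(l+1)/N]$, this lowers the rank of the surviving edges of $G'$ of weight at most $t$ from at least $\rho'(X_l)$ to zero. By (i), $f_{G',i/N}$ increases by at least $\mu\sigma_{j-1}/(1+\varepsilon)$. Optimality of $P_i$ bounds the increase by $\mu_0\sigma_j$. Therefore $\sigma_{j-1}\le(1-\varepsilon)\sigma_j$.

It follows that $\sigma_{i-J}\le e^{-L}mC<1$, so $\sigma_{i-J}=0$. Edges above the ceiling cause no damage, and thus

$$Q\cap E_{(i-J)/N}\subseteq P_i\subseteq Q\cap E_{i/N}.$$

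Let $q=\min_jq_j$. By (iii), every step of the chain costs at most $(J+1)(4q+50CL)$. Every member costs at least $(i_0-J)q\ge4(J+1)q/\varepsilon$. Hence the chain is fine. Finally, $N-J\ge i_0$ gives $Q\cap E_\tau\subseteq P_N$.

*Part 2.* Let $Y$ be dense as stated, and now put $\sigma_j=\sum_{l\ge j}c(Y\cap\Pi_l)$. Let $d_t$ be the corank of $(E''\cap E_t)\setminus Y$, and let $F$ be the closure of that set in $G''$. If $t\ge j/N$, then $(E''\setminus F)\cap\Pi_j\subseteq Y$. By (ii),

$$d_t\le\frac{N\mu\,c(Y\cap\Pi_j)}{1-\varepsilon}\qquad(t\ge j/N). \tag{11}$$

Comparing $Y$ with $Y\cap E_{j/N}$ gives

$$(1+3\varepsilon)\mu\sigma_{j+1}\le\int_{j/N}^1d_t\,dt\le\frac{\mu\sigma_j}{1-\varepsilon}.$$

Thus $\sigma_{j+1}\le(1-\varepsilon)\sigma_j$, and as before $\sigma_{J+1}=0$. By (11), $d_t=0$ for $t\ge(J+1)/N$, and in particular for $t\ge\tau$. The functions $f_{G'',1}$ and $f_{G'',\tau}$ therefore agree on all subsets of $Y$. ∎

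### Proof of Theorem 1

We analyze the algorithm with its parameter $\varepsilon\le1/100$ and rescale at the end.

*The favorable event.* A deletion raises $z$ by at most 1, so $\mu^*\le1$. On $\mathcal E$, every proper subset $S$ of $E$ has $z(E)-z(S)\ge e^{-L}$. Comparing $S^-$ with $E$ gives $\mu^*\ge e^{-L}/(mC)$. Hence, for every target and budget, $\mu$ is one of the at most $4L/\varepsilon$ powers of $1+\varepsilon$ in $[e^{-3L},1]$.

For each of these values, we apply Lemma 3 at most twice and Lemma 4 at most once. The minors involved do not depend on the weights. All the conclusions hold together with $\mathcal E$, except with probability at most

$$\frac\varepsilon4+\frac{4L}\varepsilon\Big(\frac{2\varepsilon^2}{16L}+e^{-5L}\Big)\le\varepsilon.$$

Assume this event.

*The constructed chain is fine.* Appending a fine chain preserves fineness if its first member is already included. If $M\mu\ge1$, the chain $\mathcal C(G,1)$ starts at $\emptyset$ and, by Lemma 3, ends with a superset of $S^+$.

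Suppose $M\mu<1$. The last member of $\mathcal C(G',\tau)$ contains $P_{i_0}$, so all three sequences appended in step 3 preserve fineness. For $Y'\subseteq S^+\setminus Q$, Lemma 1 gives

$$z(Q\cup S^+)-z(Q\cup Y')\ge\mu^*c\big(S^+\setminus(Q\cup Y')\big).$$

Thus $S^+\setminus Q$ is $\mu^*$-dense for $f_{G'',1}$. By Lemmas 4 and 3, it is contained in the last member of $\mathcal C(G'',\tau)$. Appending $S^+$ therefore adds only edges of $Q\setminus P_N$. These cost at most $\varepsilon c(P_N)+K$ by Lemma 4.

*Every member is efficient.* Let $Y$ belong to an appended sequence, and let $A$ be the last member before that sequence. We claim that

$$z(A\cup Y)-z(A)\ge(1-3\varepsilon)\mu\,c(Y\setminus A). \tag{12}$$

For $Y\in\mathcal C(G,1)$ and for $Y=S^+$, this follows from Lemma 1.

For the two sequences in $G'$, submodularity of rank gives $z(Y)-z(Y')\ge f_{G',t}(Y)-f_{G',t}(Y')$ for all $Y'\subseteq Y\subseteq Q$ and every ceiling $t$. Their members are therefore $(1-3\varepsilon)\mu$-dense for $z$, and Lemma 1 applies again.

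For $Y\in\mathcal C(G'',\tau)$, the set $A$ contains $Q\cap E_\tau$. Restricting the integral in (1) to $[0,\tau]$ gives

$$z(A\cup Y)-z(A)\ge f_{G'',\tau}\big((A\setminus Q)\cup Y\big)-f_{G'',\tau}(A\setminus Q).$$

Lemmas 3 and 1 now give (12).

Summing (12) over the sequences shows that every member $A$ of the constructed chain satisfies

$$z(A)-z(S^-)\ge(1-8\varepsilon)\mu^*\big(c(A)-c(S^-)\big). \tag{13}$$

*The target version.* Proposition 1 gives $\mathrm{LP}(r)\ge c(S^-)+(r-z(S^-))/\mu^*$. The predecessor $A$ of the output has $z(A)<r$, so (13) yields $c(A)\le\mathrm{LP}(r)/(1-8\varepsilon)$. By fineness, the output costs at most $(1+10\varepsilon)\mathrm{LP}(r)+K$.

*The budget version.* Proposition 1 and interpolation between $S^-$ and $S^+$ give $U(b)=z(S^-)+\mu^*(b-c(S^-))$. Since $S^-$ is $\mu^*$-dense, $U(b)-z(\emptyset)\ge\mu^*b$. Fineness shows that the output $A$ has $b-c(A)\le\varepsilon b+K$. By (13),

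$$z(A)-z(\emptyset)\ge(1-8\varepsilon)\big(U(b)-z(\emptyset)\big)-\mu^*(\varepsilon b+K)\ge\Big(1-9\varepsilon-\frac Kb\Big)\big(U(b)-z(\emptyset)\big).$$

Running the algorithm with $\varepsilon/50$ proves both bounds for a suitable constant $a$. It computes at most three principal chains and at most $N+1\le e^{3L}+1$ further maximizers, so its running time is polynomial.

The proofs of Lemmas 1–4, the inequality in Proposition 1, and the argument above use only matroid rank, closure, minors, and the greedy algorithm. They therefore apply to every loopless matroid. ∎

### Proof of Theorem 2

Let $G_s$ contain the edges with $nw_e\le s$, and let $\kappa_s(S)$ be the number of components of $G_s-S$. For $\nu\ge0$ and an integer $\tau\le n$, define

$$\varphi_{n,\tau}(\nu)=\frac1n\max_S\Big\{\int_0^\tau(\kappa_s(S)-1)\,ds-\nu|S|\Big\},\qquad\varphi_n=\varphi_{n,n}.$$

Then $\varphi_n(\nu)=\max_S\{z(S)-\nu|S|/n\}$. Proposition 1 and linear programming duality give

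$$U(\alpha n)=\inf_{\nu\ge0}\{\varphi_n(\nu)+\nu\alpha\}. \tag{14}$$

*Step 1: for fixed $\tau$ and $\nu$, the variable $\varphi_{n,\tau}(\nu)$ converges in probability to a constant.* Let $\kappa_s^\circ(S)$ count the tree components of $G_s-S$. For every $\ell$, the number of other components is at most $n/\ell$ plus the number of cycles of length at most $\ell$ in $G_\tau$. The latter has bounded expectation. We may therefore replace $\kappa_s-1$ by $\kappa_s^\circ$, with an error that is $o(n)$ in probability, uniformly in $S$ and $s\le\tau$.

Also replace the integral by a sum over the levels $i/k$, for $1\le i\le k\tau$, and round $\nu$ to a multiple of $1/k$. Monotonicity in $s$ and the edge count of $G_\tau$ bound the resulting error in $\varphi_{n,\tau}$ by $O(\tau/k)$ with high probability. It thus suffices to show, for each fixed $k$, that

$$\frac1n\min_S\Big\{\sum_{i=1}^{k\tau}\big(n-\kappa^\circ_{i/k}(S)\big)+k\nu|S|\Big\} \tag{15}$$

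converges in probability to a constant.

The number $n-\kappa^\circ_s(S)$ is the largest number of vertices that can be assigned distinct incident edges of $G_s-S$. Consider the network with the following arcs:

- from the source to each edge $e$ of $G_\tau$, with capacity $k\nu$;
- from $e$ to $(e,i)$ whenever $e\in G_{i/k}$, with capacity 1;
- from $(e,i)$ to $(v,i)$ for both endpoints $v$ of $e$, with infinite capacity;
- from each $(v,i)$ to the sink, with capacity 1.

Once the set $S$ of source arcs in a cut is fixed, the levels decouple into bipartite matching problems. Hence the minimum in (15) is the maximum flow value.

Let $B_n$ be the bipartite graph between the nodes $(e,i)$ and $(v,i)$. If $e$ occurs in $j_e$ levels, add $(j_e-k\nu)^+$ dummy nodes adjacent to all its copies $(e,i)$. Some maximum matching covers all dummies, because they can be matched first and remain matched under augmentation. The matching number of $B_n$ is therefore the flow value plus the number of dummies.

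The graph $B_n$ arises by a fixed local rule from $G(n,\tau/n)$ with independent, identically distributed edge labels. It therefore converges locally, in probability, to a fixed law. Its numbers of nodes and dummies, divided by $n$, converge as well. Along any locally weakly convergent sequence of finite graphs, the matching number divided by the number of vertices converges to a value determined by the local limit (Bordenave et al. 2013, extending Elek and Lippner 2010). Applying this along almost surely convergent subsequences proves that (15) converges. Denote the limit of $\varphi_{n,\tau}$ by $\varphi^\tau$.

*Step 2: the contribution of large weights.* Fix $\gamma\in(0,1/10)$. In $G(n,W/n)$, call a connected vertex set *thin* if it has at most $n/2$ vertices and fewer than $(1-\gamma)W$ boundary edges.

By Cayley's formula, the expected number of connected sets of size $u$ is at most $n(eW)^u$. The boundary size is independent of the internal edges. It is binomial, and for $u\le n/2$ and large $n$ its mean is at least $\max\{Wu/2,(1-\gamma/2)W\}$. Chernoff's bound shows that the expected number of thin sets is at most

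$$n\sum_{u\ge1}\big(eWe^{-\gamma^2W/16}\big)^u\le ne^{-\gamma^2W/32}$$

once $W$ exceeds a constant depending on $\gamma$.

Partition $[0,n]$ into $I_0=[0,\tau]$ and consecutive intervals $I_j$ of length $\gamma\tau(1+\gamma)^{j-1}$, truncating the last one. Let $\xi_j$ count the thin sets in the graph of edges with $nw_e\in I_j$. Let $S_j$ be the part of $S$ in that graph. After $S_j$ is removed from it, every component except at most one is thin or has at least $(1-\gamma)|I_j|$ boundary edges in $S_j$. Hence

$$\kappa_s(S)-1\le\frac{2|S_j|}{(1-\gamma)|I_j|}+\xi_j\qquad(s\in I_{j+1}).$$

Integrating gives

$$\int_\tau^n(\kappa_s(S)-1)\,ds\le3\gamma|S_0|+(2+5\gamma)|S\setminus S_0|+n\,\Xi_{n,\tau},$$

where $\Xi_{n,\tau}=\frac1n\sum_j|I_{j+1}|\xi_j$. The bound on thin sets shows that $\limsup_n\mathbb E\,\Xi_{n,\tau}\to0$ as $\tau\to\infty$. For $\nu\ge2+5\gamma$, we conclude that

$$\varphi_{n,\tau}(\nu)\le\varphi_n(\nu)\le\varphi_{n,\tau}(\nu-3\gamma)+\Xi_{n,\tau}. \tag{16}$$

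*Step 3: the limit curve.* Put $\varphi=\sup_\tau\varphi^\tau$, a convex nonincreasing function. Since $\varphi_{n,\tau}\le\tau$, (16) shows that $\varphi$ is finite on $(2,\infty)$, and hence continuous there. Letting $n\to\infty$, then $\tau\to\infty$, and then $\gamma\to0$ in (16) gives $\varphi_n(\nu)\to\varphi(\nu)$ in probability for $\nu>2$.

For $\nu<2$, deleting all of $G_\tau$ gives $\varphi^\tau(\nu)\ge\tau(1-\nu/2)$. Thus $\varphi_n(\nu)\to\infty$ in probability.

If $\nu-3\gamma\ge\tau$, no deletion is profitable in the truncated problem, so (16) gives $z(\emptyset)\le\varphi_n(\nu)\le z(\emptyset)+\Xi_{n,\tau}$. Frieze (1985) proved that $z(\emptyset)\to\zeta(3)$ in probability. Therefore $\varphi(\nu)\to\zeta(3)$ as $\nu\to\infty$. Define

$$R(\alpha)=\inf_{\nu>2}\{\varphi(\nu)+\nu\alpha\}.$$

This function is concave, $R(\alpha)-2\alpha$ is nondecreasing, and $R(0)=\zeta(3)$. It is continuous at 0 because it is nondecreasing and upper semicontinuous.

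We show that $U(\alpha n)\to R(\alpha)$ in probability for $\alpha>0$. The upper bound follows from (14). For the lower bound, fix a small $h>0$. Multipliers $\nu\le2-h$ give values tending to infinity. Multipliers $\nu\ge R(\alpha)/\alpha$ give values at least $R(\alpha)$. Every remaining multiplier lies at most $2h$ below one of finitely many points $2+jh$ with $j\ge1$. Since $\varphi_n$ is nonincreasing, its value is at least $R(\alpha)-2h\alpha-o(1)$ in probability. This proves the convergence.

As $R$ is continuous and strictly increasing, $\mathrm{LP}(r)/n\to R^{-1}(r)$. Theorem 1 with $\varepsilon=1/\ln n$ now proves parts 1 and 2. Every edge cut has at least $n-1$ edges, which gives the dichotomy in part 3. Also $R(1)\ge\zeta(3)+2$.

*Step 4: the upper bound on $r^*$.* Fix $S$. Let $\theta_v$ be the first level $s$ at which the component of $v$ in $G_s-S$ contains a cycle, capped at $\tau$. For $s<\tau$,

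$$\kappa_s^\circ(S)=\sum_{v:\theta_v>s}\Big(1-\tfrac12\deg_{G_s-S}(v)\Big).$$

Consequently,

$$\int_0^\tau\kappa_s^\circ(S)\,ds-\nu|S|\le\sum_v\Big[\theta_v-\frac12\sum_{e\ni v}\min\{\nu,(\theta_v-nw_e)^+\}\Big].$$

Let $d_v(y)$ count the edges at $v$ with $nw_e\le y$. The bracket equals

$$\frac1\nu\int_0^\nu\Big[\theta_v-\frac\nu2d_v(\theta_v-u)\Big]du\le\frac\nu2+\sup_{0\le y\le\tau}\Big\{y-\frac\nu2d_v(y)\Big\}.$$

On $[0,\tau]$, the process $d_v$ tends to a rate-one Poisson process $d$. Take $\nu=2.8$. Since $e^{-0.7}<1/2$, the process $\exp\{(y-1.4\,d(y))/2\}$ is a supermartingale. The limiting supremum therefore exceeds $x$ with probability at most $e^{-x/2}$, so its mean is at most 2. Hence $\varphi^\tau(2.8)\le3.4$ for every $\tau$, and $R(1)\le3.4+2.8=6.2$. ∎

### Proof of Proposition 2

Call an edge *light* if $w_e\le2r/(n-1)$. Put $x_e=6/n$ on light edges and $x_e=0$ elsewhere. With high probability there are $(r+o(1))n$ light edges, so $\mathbf x$ costs at most $7r$.

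Let $d=\min\{1,r-\zeta(3)\}/4$. With high probability, the edges with weights in $[d,2d]$ form a connected spanning subgraph, and $z(\emptyset)+2d<r$. Each of these edges then belongs to a critical tree, so none is removed in preprocessing.

Any critical edge set $X$ can be extended to a spanning tree using these edges. That tree is critical, so $|X|\ge n-1-r/d$ and $X$ has weight below $r$. At most $(n-1)/2$ edges of $X$ are not light. For large $n$, the set $X$ therefore contains at least $n/3$ light edges, and $\sum_{e\in X}x_e\ge2$.

Critical trees are critical edge sets, so $\mathbf x$ satisfies all three families of inequalities. ∎

## B Notation Table

| Symbol | Definition |
|---|---|
| $\rho$, $E_t$ | rank function; edges of weight at most $t$ |
| $z$, $\hat z$ | defender's value; its extension to fractional attacks |
| $\mathrm{LP}(r)$, $U(b)$ | relaxation values for a target and for a budget |
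| $f_{H,\tau}$, $g$ | damage below a ceiling, without and with the barrier |
| $S_\nu$, $s(\nu)$ | largest $\nu$-maximizer of $g$; its expected cost |
| $\mathcal C(H,\tau)$ | chain of the sets $S_\nu$ with $\nu\ge\mu_0$ |
| $Q$, $G'$, $G''$ | weak edges; weak minor; strong minor |
| $R$, $r^*$ | limit curve and cut threshold on $K_n$ |
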